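# Renormalizability of the critical random matrix ensemble to all orders of the virial expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the virial expansion for critical power-law random banded matrices with Gaussian hopping, in the orthogonal and unitary classes. The variances are positive, arbitrary at short distances, and equal to $a^2/r^2$ up to a power-law correction at large distances. We prove that the integer moments of the wave functions and the time-averaged return probability at a fixed energy $E$ obey a pure scaling law in every order of the expansion. Within a symmetry class, the exponents and the crossover function depend on the model only through $a\rho(E)$, where $\rho$ is the density of states. Chalker's relation $\mu=1-d_2$ holds in every order, and dimensional regularization gives the correct series for the fractal dimensions. In terms of the bare bandwidth $b$, the unitary series for $d_2$ at the band centre is universal through order $b^2$, but not at order $b^3$. All results hold order by order. Convergence of the series is not proved.

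## 1. Introduction

Eigenfunctions at an Anderson transition are multifractal [1]. In a one-dimensional system of $N$ sites their moments are expected to scale as

$$\sum_x\langle|\psi(x)|^{2q}\rangle\propto N^{-d_q(q-1)},\tag{1}$$

with a nontrivial set of fractal dimensions $d_q$. The dynamics should be scale invariant as well: in an infinite system, the probability of finding a particle on its initial site decays as $t^{\mu-1}$. Chalker and Daniell [2] proposed a relation between the two kinds of exponents, which in one dimension reads

$$\mu=1-d_2.\tag{2}$$

These laws are usually tested on power-law random banded matrices [3], which are critical for every value of the bandwidth $b$. At small $b$, Levitov's picture of resonant pairs [4] gives the exponents to first order [5]. They are proportional to the product of the hopping amplitude and the density of states [6]. Higher orders come from the virial expansion in the number of interacting sites [7].

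Kravtsov, Ossipov and Yevtushenko [8] carried this expansion to second order (see also [9]). In the unitary class they found that the squared logarithms cancel, that (2) holds, and that

$$d_2=\frac{\pi b}{\sqrt2}+0.083\,(\pi b)^2+\dots$$

A similar cancellation was observed in the low orders of the $1/b$ expansion [10].

The calculation in [8] replaces the lattice by a continuum, and the decay $r^{-2}$ of the variance by $r^{-2(1-\epsilon)}$. Its authors point out that this presupposes renormalizability of the model, which had not been established. They ask whether the exponents remain independent of the short-range part of the variance beyond first order. The rigorous works known to us treat other questions, such as the approximate recursion of [4, 5] in [11] and localization lengths for growing bandwidth in [12].

The purpose of this paper is to answer that question in all orders of the virial expansion, for integer $q\ge2$ and for the time-averaged return probability. We show that:

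1. All higher powers of the logarithms exponentiate, and (2) holds.
2. The short-range details are absorbed into one overall factor and one renormalized coupling, the hopping amplitude times the exact density of states.
3. Dimensional regularization computes the fractal dimensions correctly as functions of this coupling.

It follows that the second-order coefficient of [8] is universal, whereas the coefficient of $b^3$ is not. These statements concern each term of the expansion. We do not prove that the large-size limit commutes with summing the series.

The proof does not use supersymmetry. We split off a small Gaussian invariant matrix at each length scale, as is done for the ultrametric ensemble [13]. Configurations of sites are organized by ordering their scales, following Hepp [14]. The only external probabilistic inputs are the Wegner and Minami estimates [15, 16].

We consider the ensemble

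$$H_{xx'}=V_x\delta_{xx'}+T_{xx'},\qquad \langle|T_{xx'}|^2\rangle=v(|x-x'|),\qquad v(r)=\frac{a^2}{r^2}\big(1+O(r^{-\kappa})\big),\tag{3}$$

where $x,x'\in\mathbb Z$ and $a,\kappa>0$. The matrix $T$ is real symmetric or complex Hermitian. Its entries are otherwise independent centred Gaussians, circular off the diagonal in the complex case. We assume $v(r)>0$ for all $r\ge0$. The $V_x$ are independent of $T$ and of each other, and have an arbitrary common distribution. The model of [8] has $V_x=0$, $v(0)=1/2$ and $a=b/\sqrt2$.

Section 2 states the results. Section 3 gives a representation of the general virial term. It is used in Section 4 for power counting and in Section 5 to factorize the term when scales separate. The scaling law is derived in Section 6, and dimensional regularization is treated in Section 7. Section 8 extracts the expansion in $b$. One analytic lemma is proved in the Appendix.

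## 2. Virial series and scaling exponents

Fix an energy $E$. For a finite set $A$ of sites let $H_A$ be the corresponding submatrix, and let $G^A=(H_A-E-i\eta)^{-1}$. For integer $q\ge1$ put

$$P_q(A;\eta)=c_q\,\eta^{q-1}\sum_{x\in A}\big\langle(\operatorname{Im}G^A_{xx})^q\big\rangle,\qquad c_q^{-1}=\int\frac{d\xi}{(1+\xi^2)^q}.\tag{4}$$

The limit $\eta\to0$ gives the moments of the eigenfunctions (see the Appendix):

$$P_q(A;0)=\Big\langle\sum_j\delta(E-E_j)\sum_x|\psi_j(x)|^{2q}\Big\rangle.\tag{5}$$

For $q=1$ this is the density of states. For $q=2$ and $\eta>0$, the spectral decomposition gives

$$\int P_2(A;\eta)\,dE=2\eta\int_0^\infty e^{-2\eta t}\sum_x\big\langle|(e^{-itH_A})_{xx}|^2\big\rangle\,dt.$$

Thus $P_2$ is the return probability resolved in energy and averaged over times of order $1/\eta$.

The connected parts and the virial terms are

$$P_q^c(A;\eta)=\sum_{B\subset A}(-1)^{|A\setminus B|}P_q(B;\eta),\qquad P_q^{(n)}(N,\eta)=\frac1N\sum_{A\subset[1,N],\ |A|=n}P_q^c(A;\eta).$$

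We collect them in the series

$$P_q(N,\eta;\lambda)=\sum_{n\ge1}\lambda^nP_q^{(n)}(N,\eta),\qquad \rho(\lambda)=\sum_{n\ge1}\lambda^n\rho^{(n)},\qquad \rho^{(n)}=\lim_{N\to\infty}P_1^{(n)}(N,0).\tag{6}$$

At finite $N$ the first series is a polynomial, equal to $P_q([1,N];\eta)/N$ at $\lambda=1$. For $\lambda<1$ it describes the system in which each site is kept with probability $\lambda$.

We also allow the *flat ensemble*, in which the distribution of $V_x$ in $P_q^c$ is replaced by Lebesgue measure. It is defined precisely in Section 3. It arises when only the leading power of $b$ is kept in each virial term, as in [8], and it has $\rho(\lambda)=\lambda$.

**Theorem 1.** *Fix the symmetry class and an integer $q\ge2$. There are formal series*

$$\tau_q(g)=\sum_{k\ge1}\tau_{q,k}\,g^k,\qquad \Phi_q(g,z)=1+\sum_{k\ge1}\Phi_{q,k}(z)\,g^k,$$

*with each $\Phi_{q,k}$ bounded on $[0,\infty]$, that have the following property. For every ensemble (3), including the flat one, and every $E$, the limits $\rho^{(n)}$ exist. Moreover, there is a formal series $Z_q(\lambda)=\rho^{(1)}\lambda+\dots$ such that*

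$$P_q(N,\eta;\lambda)=Z_q(\lambda)\,L^{-\tau_q(g)}\,\Phi_q(g,N\eta/a)+\text{remainder},\tag{7}$$

*where*

$$g=a\rho(\lambda),\qquad L=\min(N,a/\eta).$$

*The coefficient of $\lambda^n$ in the remainder is $O(L^{-\theta_n})$ as $L\to\infty$, for some $\theta_n>0$, uniformly in $N\eta$. Either $N=\infty$ or $\eta=0$ is allowed.*

Every coefficient of $\ln(P_q/\lambda)$ is therefore linear in $\ln L$, up to a bounded term. Setting $\eta=0$ gives $d_q=\tau_q(g)/(q-1)$. Setting $N=\infty$ and $q=2$ gives $1-\mu=\tau_2(g)$. Hence (2) holds in every order.

To describe dimensional regularization, take $n$ points on the real line with consecutive gaps $r=(r_1,\dots,r_{n-1})$ and variances $|x-x'|^{-2(1-\epsilon)}$. Let $I_q^\epsilon(r)$ be their connected part in the flat ensemble at $\eta=0$, and put

$$\mathcal P^\epsilon_w(L)=\sum_{n\ge1}g^n\int_{(0,\infty)^{n-1}}w(r/L)\,I_q^\epsilon(r)\,dr.\tag{8}$$

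The cutoff $w(s)$ is either $(1-\sum_es_e)_+$ or, as in [8], the indicator of $\sum_es_e\le1$.

**Theorem 2.** *For integer $q\ge2$ and $0<\epsilon\le1/2$, the integrals in (8) converge absolutely. Coefficient by coefficient,*

$$\lim_{\epsilon\to0}\frac{\partial\ln\mathcal P_w^\epsilon(L)}{\partial\ln L}=-\tau_q(g).$$

**Corollary.** *Take the unitary class with $E=0$, $V_x=0$, $v(0)=1/2$ and $v(r)=\frac12b^2u(r)$ for $r\ge1$. Here $u(r)=r^{-2}(1+O(r^{-\kappa}))$ is a fixed positive function. The coefficient of $\lambda^k$ in $d_2=\tau_2(a\rho(\lambda))$ is $O(b^k)$, and the first three coefficients add up to*

$$\frac{\pi b}{\sqrt2}+\frac{\tau_{2,2}}{2\pi}\,b^2+\Big(\frac{\tau_{2,3}}{(2\pi)^{3/2}}-\sqrt2\,\pi\sum_{r\ge1}u(r)\Big)b^3+O(b^4).\tag{9}$$

## 3. Representation for $P^{(n)}$

Until Section 8 we measure energies from $E$ in units of $a$. Thus $E=0$, $a=1$ and $g=\rho(\lambda)$.

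For a self-adjoint $n\times n$ matrix $h$ of the given class, let $R(h)=(h-i)^{-1}$. The closure $\mathcal X_n$ of the set of these resolvents is a compact manifold. Indeed, the Cayley transform $1+2iR$ identifies it with the unitary matrices, or with the symmetric unitary ones. Its points are

$$R=\sum_j(\xi_j-i)^{-1}\psi_j\psi_j^*,\qquad \xi_j\in\mathbb R\cup\{\infty\},$$

with orthonormal $\psi_j$. We keep writing $h$ for such a point, and write $\infty$ for the point $R=0$. The $C^k$ norm of a smooth function is $\|F\|_k$, and $F^{[L]}(h)=F(Lh)$.

Direct sums and dilations are smooth maps of these manifolds. So is the addition of a finite self-adjoint matrix $Y$, because

$$R(h+Y)=R(1+YR)^{-1},\qquad (1+YR)^{-1}=1-YR(h+Y).\tag{10}$$

The last matrix has norm at most $1+\|Y\|$. Hence all derivatives of $R(h+Y)$ in $h$ and $Y$ are bounded by polynomials in $\|Y\|$. If $h$ has infinite eigenvalues, (10) adds to its finite part the compression of $Y$ to the corresponding subspace. In particular, putting $V_x=\infty$ deletes the site $x$.

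Two distributions on the circle $\mathcal X_1$ play a special role:

$$\alpha(\phi)=\lim_{\Xi\to\infty}\int_{-\Xi}^{\Xi}\big(\phi(\xi)-\phi(\infty)\big)\,d\xi,\qquad \beta(\phi)=\lim_{\xi\to\infty}\xi\,\big(\phi(\xi)-\phi(\infty)\big).$$

Both annihilate constants and derivatives $d\phi/d\xi$. Both are therefore invariant under shifts of $\xi$.

Let $\nu_0$ be the distribution of $V_x$ minus the point mass at $\infty$. For the flat ensemble, let $\nu_0=\alpha$; the change of units only multiplies it by a constant. In all cases $\nu_0(1)=0$ and $|\nu_0(\phi)|\le C\|\phi\|_2$. For $n$ sites with variance matrix $v=(v_{ij})$, define

$$\nu_v(F)=\nu_0^{\otimes n}\big[V\mapsto\langle F(\operatorname{diag}V+T)\rangle\big].$$

Expanding the tensor product reproduces the alternating sum over subsets, so

$$P_q^c(v;\eta)=\eta^{-1}\nu_v\big(f_q^{[1/\eta]}\big),\qquad f_q(h)=c_q\sum_x(\operatorname{Im}R(h)_{xx})^q.\tag{11}$$

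For the flat ensemble, (11) is the definition of $P_q^c$.

We will often use the following property of distributions. If $|\nu_i(F)|\le C_i\|F\|_{k_i}$ for $i=1,2$, then $|(\nu_1\otimes\nu_2)(F)|\le C\,C_1C_2\|F\|_{k_1+k_2}$, and the two factors can be applied in either order.

For a unit vector $\psi$, let $F_\psi(\xi)$ be the value of $F$ at $R=(\xi-i)^{-1}\psi\psi^*$. We call the two functions

$$\psi\mapsto\alpha(F_\psi),\qquad \psi\mapsto\beta(F_\psi)$$

the *one-level data* of $F$. For $f_q$ they are $\sum_x|\psi(x)|^{2q}$ and $0$.

The next lemma says that only these data survive when a noisy matrix is viewed at high energy resolution. It is proved in the Appendix.

**Lemma 1.** *Let $W$ be an $n\times n$ GOE or GUE matrix of fixed variance. For $K\ge1$ put $\mathcal D_KF(h)=\langle F(K(h+W))\rangle$. There is a linear map $\Lambda$, with $\Lambda F$ determined by the one-level data of $F$, such that for every $k$*

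$$\|\Lambda F\|_k+K^{5/4}\big\|\mathcal D_KF-F(\infty)-K^{-1}\Lambda F\big\|_k\le C\|F\|_{10k+2}.$$

## 4. Power counting for $P^{(n)}$

Order the sites, and attach scales $\ell_1,\dots,\ell_{n-1}\ge1$ to the gaps between them. Put $\ell_{ij}=\max(\ell_i,\dots,\ell_{j-1})$ for $i<j$, and $\ell_{ii}=1$. We call $v$ *admissible*, with constant $M$, if

$$M^{-1}\le v_{ij}\,\ell_{ij}^2\le M.$$

For (3) we can take $\ell_e$ equal to the length $r_e$ of the gap. Write

$$\ell=\max(1,\ell_1,\dots,\ell_{n-1}),\qquad \Pi=\prod_e\ell_e^{-1}.$$

Below, the constants $C$ depend on $n,q,M$ and $\nu_0$. The number of derivatives $k$ depends only on $n$.

**Lemma 2.** *For admissible $v$ and $L\ge\ell$,*

$$|L\,\nu_v(F^{[L]})|\le C\,\Pi\,\|F\|_k.\tag{12}$$

*The same bound holds after applying $v_{ij}\,\partial/\partial v_{ij}$ with $i\ne j$. Moreover,*

$$|L\,\nu_v(F^{[L]})-\omega_v(F)|\le C\,(\ell/L)^{1/4}\,\Pi\,\|F\|_k,\tag{13}$$

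*where the linear functional $\omega_v(F)$ depends only on the one-level data of $F$.*

*Proof.* We use induction on $n$, with $M$ arbitrary. Write $T=T'+W/\ell$, where $W$ is an independent GOE or GUE matrix whose entries have variance at most $1/(2M)$. The variances $v'$ of $T'$ are admissible with constant $2M$, and

$$\nu_v(F^{[L]})=\nu_{v'}\big((\mathcal D_{L/\ell}F)^{[\ell]}\big).$$

It suffices to prove

$$|\nu_{v'}(G^{[\ell]})|\le C\,\ell^{-1}\Pi\,\|G\|_k.\tag{14}$$

Indeed, since $\nu_{v'}(1)=0$, Lemma 1 then gives (12) and (13) with $\omega_v(F)=\ell\,\nu_{v'}((\Lambda F)^{[\ell]})$.

For $n=1$, (14) follows from the bound on $\nu_0$. For $n>1$, split the sites into two groups at a gap of scale $\ell$. Let $T''$ be the part of $T'$ connecting the groups. The entries of $\ell T''$ have bounded variances. By (10), the function

$$\tilde G(h_1,h_2)=\langle G(h_1\oplus h_2+\ell T'')\rangle$$

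satisfies $\|\tilde G\|_k\le C\|G\|_k$. Apply the induction hypothesis, with $L=\ell$, in each of its two variables. This gives the factor $\ell^{-1}\Pi_1\cdot\ell^{-1}\Pi_2=\ell^{-1}\Pi$, which is (14).

For the derivative in $v_{ij}$, keep $W$ and $\ell$ fixed. If $i$ and $j$ lie in the same group, the induction hypothesis applies. Otherwise the derivative acts only on $\tilde G$, by an infinitesimal rescaling of one entry of $\ell T''$. The result is again controlled by (10). ∎

In particular, the limits

$$I_q(v)=P_q^c(v;0)=\omega_v(f_q),\qquad \rho(v)=I_1(v)$$

exist and are $O(\Pi)$. Each gap thus produces at most one logarithm. The next lemma identifies two situations in which it produces none.

**Lemma 3.** *Let $v$ be admissible.*

*(a) For $0\le\eta\le1$,*

$$|P_q^c(v;\eta)|\le C\prod_e\frac1{\ell_e(1+\eta\ell_e)}.$$

*(b) If the $V_x$ have a probability distribution, then*

$$|\rho(v)|\le C\sum_\Gamma\prod_{ij\in\Gamma}v_{ij}\le C'\,\Pi^2,$$

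*where $\Gamma$ runs over the connected graphs on the sites. The constant $C$ does not involve the lower bound on the off-diagonal variances.*

*Proof.* (a) Put $L=1/\eta$ and cut all gaps with $\ell_e>L$. If there are none, use Lemma 2. Otherwise we obtain groups $A_1,\dots,A_m$. Let $T^{ij}$ be the part of $T$ connecting $A_i$ with $A_j$, and let $\ell^{ij}$ be the largest cut scale between them. Consider

$$F(t;h_1,\dots,h_m)=\Big\langle f_q\Big(\bigoplus_ih_i+L\sum_{i<j}t_{ij}T^{ij}\Big)\Big\rangle.$$

Write evaluation at $t_{ij}=1$ as evaluation at $0$ plus a difference, and expand. This gives a sum over graphs $\Gamma$ on the groups, with one difference for each edge.

The function $f_q$ is additive under direct sums. The term of a disconnected graph is therefore a sum of functions, each independent of some $h_i$. It is annihilated by the product of the group distributions.

The function $F$ is even in each $t_{ij}$, so each difference equals $\int_0^1(1-t_{ij})\,\partial^2_{t_{ij}}\,dt_{ij}$. By (10), the term of a connected graph has $C^k$ norm at most $C\prod_{ij\in\Gamma}(L/\ell^{ij})^2$.

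Choose a spanning tree of $\Gamma$. Any $j$ cut gaps divide the groups into $j+1$ parts, so at least $j$ tree edges pass over one of them. By Hall's theorem, the cut gaps can be matched with distinct tree edges passing over them. The norm is hence at most $C\prod_{\rm cut}(L/\ell_e)^2$. Applying (12) to each group gives

$$|P_q^c|\le CL\prod_i\frac{\Pi(A_i)}L\prod_{\rm cut}\frac{L^2}{\ell_e^2}=C\prod_{\rm uncut}\frac1{\ell_e}\prod_{\rm cut}\frac1{\eta\ell_e^2}.$$

(b) The diagonal of $T$ has covariance at least $1/M$. We can therefore write $T=T'+s\mathbf 1$, where $s$ is an independent Gaussian of variance $1/(Mn)$. Let $\varphi$ be its density. Averaging over $s$ turns $\operatorname{tr}\delta(h)$ into $\operatorname{tr}\varphi(h)$.

This function is additive under direct sums. It is also smooth on $\mathcal X_n$, being a rapidly convergent series in traces of powers of $1+2iR$. Condition on the diagonal of $T'$ and repeat the graph expansion, with single sites as groups. Each edge contributes a factor $v_{ij}$, and each site carries a signed measure of mass zero and total variation two. This proves the first inequality. The matching argument gives the second. ∎

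By dominated convergence, the limits $N\to\infty$ in Section 2 exist. For the density of states of the flat ensemble this will follow from Lemma 4(b).

## 5. Factorization of $P^{(n)}$ at separated scales

We first define the universal coefficients. Let $\bar T$ be an $m\times m$ Gaussian matrix with variances $\bar v_{ij}$. For $y>0$ put

$$\Psi_i(\xi_1,\dots,\xi_m)=\frac{c_q}y\Big\langle\Big(\operatorname{Im}R\big((\operatorname{diag}\xi+\bar T)/y\big)_{ii}\Big)^q\Big\rangle,\qquad J_i(\bar v;y)=\alpha^{\otimes m}\Psi_i.$$

Then $J=\sum_iJ_i$ is the connected part of the flat ensemble, and $J=1$ for $m=1$.

By shift invariance, the $J_i$ do not depend on the diagonal variances. Rescaling the energies gives

$$J_i(\Theta^{-2}\bar v;\,y/\Theta)=\Theta^{1-m}J_i(\bar v;y),\qquad \Theta>0.\tag{15}$$

For the flat ensemble, the bounds of Section 4 on $P_q^c$ therefore hold with arbitrary positive scales. The limits $J_i(\bar v;0)$ exist by Lemma 2.

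**Lemma 4.** *(a) Apply $\alpha$ or $\beta$ in each variable of $\Psi_i$, using $\beta$ at least once. The result is zero.*

*(b) In the flat ensemble, $\rho(v)=0$ for two or more sites.*

*Proof.* (a) The quantity $\operatorname{Im}R_{ii}=\sum_j|R_{ji}|^2$ vanishes to second order at $\xi_i=\infty$. So $\beta$ in the variable $\xi_i$ gives zero.

For $j\ne i$, eliminate site $j$ by the Schur complement. This adds $-\chi\chi^*/(\xi_j+\bar T_{jj}-iy)$ to the remaining matrix, where $\chi$ is the off-diagonal part of the $j$th column of $\bar T$. The coefficient of $1/\xi_j$ in the observable is its derivative in the direction $-\chi\chi^*$. The vector $\chi$ is independent of the remaining matrix, and $\langle\chi\chi^*\rangle$ is diagonal. Hence

$$\beta_j\Psi_i=-\sum_{l\ne j}\bar v_{jl}\,\frac{\partial}{\partial\xi_l}\Psi_i\Big|_{\xi_j=\infty}.\tag{16}$$

The $l$th term is annihilated by either functional in the variable $\xi_l$.

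(b) For $q=1$ the observable is proportional to the imaginary part of a diagonal resolvent entry. As a function of $\xi_j$, $j\ne i$, this entry has the form $c'+c''/(\xi_j-z)$ with $\operatorname{Im}z>0$. On such functions $\alpha=i\pi\beta$. Formula (16) holds for the averaged entry itself, and the conclusion follows as in (a). ∎

Now divide $n$ sites with admissible variances into consecutive clusters $B_1,\dots,B_m$. Let $L\ge K\ge1$, $Q\ge1$, $0\le y\le1$ and $0\le\delta\le1/2$. Assume that:

- the scales inside the clusters are at most $L/K$;
- the scales between clusters lie in $[L/Q,LQ]$, and are at most $L$ if $y<1$;
- $|L^2v_{xx'}/\bar v_{ij}-1|\le\delta$ for $x\in B_i$, $x'\in B_j$, $i\ne j$.

**Lemma 5.** *Under these assumptions,*

$$L^{m-1}P_q^c(v;y/L)=\sum_{i=1}^mJ_i(\bar v;y)\,I_q(B_i)\prod_{j\ne i}\rho(B_j)+O\Big(Q^c\,(K^{-1/4}+\delta)\prod_i\Pi(B_i)\Big),\tag{17}$$

*where $c$ depends only on $n$. In this range, a relative change of size $\delta$ in $\bar v$ changes $J$ by $O(Q^c\delta)$.*

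Thus the observed cluster contributes its own moment, and every other cluster contributes only its density of states.

*Proof.* We take $y>0$. The bounds are uniform, so the case $y=0$ follows by passing to the limit.

Write $T=\bigoplus_iT_i'+\hat T/L$ with independent summands. The matrix $\hat T$ contains all entries of $LT$ between different clusters. Its diagonal blocks are GOE or GUE matrices of a small fixed variance, chosen so that the $T_i'$ remain admissible. Let $\nu_i'$ be the cluster distribution built from $T_i'$. Then

$$P_q^c=L\,\Big(\bigotimes_i\nu_i'\Big)(\Psi^{[L]}),\qquad \Psi(h_1,\dots,h_m)=\frac1y\Big\langle f_q\Big(\Big(\bigoplus_ih_i+\hat T\Big)\Big/y\Big)\Big\rangle.$$

We claim that $\|\Psi\|_k\le CQ^c$. For $y=1$ this follows from (10). For $y<1$ all variances of $\hat T$ are bounded below, so we can split off a GOE or GUE matrix of fixed variance on all $n$ sites. We choose it to use at most half of each variance. Averaging over it replaces the observable by $y^{-1}\mathcal D_{1/y}f_q$. Since $f_q(\infty)=0$, Lemma 1 bounds this function in every $C^k$ uniformly in $y$. Then (10) applies again.

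The same argument shows that relative changes of size $\delta$ in the variances between clusters change $\Psi$ by $O(Q^c\delta)$ in $C^k$. For single-site clusters this proves the last statement of the lemma. In general, it lets us replace those variances by $\bar v_{ij}$, within the stated error.

By (13), the functional $F\mapsto L\nu_i'(F^{[L]})$ equals $\omega_i'$ up to $O(K^{-1/4}\Pi(B_i))$. We may replace $\omega_i'$ by the functional $\omega_i$ of the original cluster with the same accuracy. Indeed, restoring the removed block $W$ replaces $F$ by $\langle F(\cdot+W)\rangle$, which has the same one-level data by shift invariance. Therefore $L^{m-1}P_q^c=(\bigotimes_i\omega_i)\Psi$, up to the stated error.

Each $\omega_i$ sees only one-level data. Applying the functionals one at a time, we find that $(\bigotimes_i\omega_i)\Psi$ is determined by the following joint data: restrict every $h_i$ to a single level $(\xi_i,\psi_i)$, and apply $\alpha$ or $\beta$ in each $\xi_i$.

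On this restriction, $\hat T$ enters through its compression $\bar T_{ij}=\psi_i^*\hat T\psi_j$. This is a Gaussian matrix with independent entries and off-diagonal variances $\bar v_{ij}$, and its law does not depend on the $\psi_i$. For $x\in B_i$, the entry $R_{xx}$ is $|\psi_i(x)|^2$ times the $ii$ entry of the compressed resolvent. So the restriction is

$$\Psi=\sum_i\Big(\sum_{x\in B_i}|\psi_i(x)|^{2q}\Big)\Psi_i(\xi_1,\dots,\xi_m).$$

By Lemma 4(a), its joint data coincide with those of

$$\sum_iJ_i(\bar v;y)\,f_q(h_i)\prod_{j\ne i}f_1(h_j).$$

Applying $\bigotimes_i\omega_i$ to this function gives (17). ∎

## 6. Scaling exponents: the all-order result

We now prove Theorem 1. Fix $n_0$ and keep only configurations with at most $n_0$ sites. An estimate for a series means that estimate for each retained coefficient.

Describe configurations, up to translation, by their gaps $r\in\mathbb N^{n-1}$. Put

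$$\mathcal P_{w,y}(L)=\sum_n\lambda^n\sum_rw(r/L)\,P_q^c(r;y/L).$$

We use three families of cutoffs:

1. $w(s)=(1-\sigma\sum_es_e)_+$, with $\sigma,y\in[0,1]$ and $\max(\sigma,y)=1$.
2. $w$ is the indicator of $\max_es_e\le\sigma$, with $\sigma\in[\frac12,1]$ and $y=0$.
3. $w$ is the indicator of $\sum_es_e\le\sigma$, with $\sigma\in[\frac12,1]$ and $y=0$.

A configuration has $(N-\sum_er_e)_+$ translates inside $[1,N]$. Family 1, with $L=\min(N,1/\eta)$, $\sigma=L/N$ and $y=\eta L$, therefore gives exactly $P_q(N,\eta;\lambda)$. The pair $(\sigma,y)$ depends only on $N\eta$.

We write $S(L)$ for the series of family 2 with $\sigma=1$. By Lemma 3, all these series are $O(\ln^{n_0}L)$. All estimates below are uniform in the cutoff.

### 6.1. A renewal equation

Let $Q$ be large, and put $Q_k=Q^{p^k}$. The integer $p$ is sufficiently large, depending only on $n_0$. We assume $L\ge Q^{p'}$, where $p'$ is sufficiently large depending on $p$, $n_0$ and $\kappa$.

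Gaps longer than $LQ$ occur only when $y=1$. By Lemma 3(a), configurations containing one contribute $O(Q^{-1}\ln^CL)$. We discard them.

Each remaining configuration has fewer than $n_0$ gaps. So at least one of the windows

$$(L/Q_{k+1},\,L/Q_k],\qquad k=0,\dots,n_0-1,$$

contains no gap length. Take the smallest such $k$. Call a gap long if it exceeds $L/Q_k$, and short otherwise. The long gaps divide the sites into $m$ clusters.

The rescaled long gaps $s=r/L$ range over a set $\Omega_{k,m}\subset(1/Q_k,Q]^{m-1}$. It is defined by requiring that each interval $(1/Q_{j+1},1/Q_j]$, $j<k$, contain some $s_e$. This set is a finite union of boxes. The short gaps are restricted only by $r_e\le L/Q_{k+1}$, so the clusters can be summed independently. We make four replacements.

First, we evaluate $w$ on the long gaps alone. This is exact for family 2, and changes $w$ by $O(1/Q_{k+1})$ for family 1. For family 3 it affects only tuples with $|\sum_es_e-\sigma|\le n_0/Q_{k+1}$.

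Second, we apply Lemma 5 with $K=Q_{k+1}$, with $Q_k$ in place of $Q$, and with

$$\bar v_{ij}=(s_i+\dots+s_{j-1})^{-2},\qquad \delta=O\big(Q_k/Q_{k+1}+(Q_k/L)^\kappa\big).$$

There are at most $(LQ)^{m-1}$ tuples of long gaps, and the sum of $\prod_i\Pi(B_i)$ over the short gaps is $O(\ln^CL)$.

Third, we sum over the clusters. The observed cluster gives $S(L/Q_{k+1})$. Each of the others gives $g+O(Q_{k+1}/L)$, by Lemma 3(b) or 4(b), and we keep $g$. The coefficients $J_i$ then combine into $J$.

Fourth, we replace the Riemann sum over $s$ by an integral. This is allowed because $J$ and its Lipschitz constant are bounded by powers of $Q_k$, by Lemmas 3 and 5.

The total error of these replacements is

$$O\Big(Q_k^{c'}\big(Q_{k+1}^{-1/4}+(Q_k/L)^\kappa+Q_{k+1}/L\big)\ln^CL\Big),$$

with $c'$ depending only on $n_0$. By the choice of $p$ and $p'$, we obtain

$$\mathcal P_{w,y}(L)=\sum_{k<n_0}C_k^{w,y}(g)\,S(L/Q_{k+1})+O(Q^{-1}\ln^CL),\tag{18}$$

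$$C_k^{w,y}(g)=\sum_{m\le n_0}g^{m-1}\int_{\Omega_{k,m}}w(s)\,J(s;y)\,ds.$$

These polynomials do not depend on the microscopic ensemble. Their coefficients are $O(\ln^{n_0}Q)$, since $|J|\le C\prod_es_e^{-1}$. The term $m=1$ occurs only for $k=0$. Hence $C_0=1+O(g)$, and $C_k=O(g)$ for $k\ge1$.

### 6.2. Universal ratios

We have $S(L)=\rho^{(1)}\lambda\,(1+O(\lambda))$ with $\rho^{(1)}>0$. So we can divide by $S(L)$, losing only powers of $\ln L$ in the errors. Put $X(L)=S(L/Q_1)/S(L)$. Since $Q_{k+1}=Q_1^{p^k}$, equation (18) for $S$ itself becomes

$$C_0\,X(L)=1-\sum_{k\ge1}C_k\prod_{j=0}^{p^k-1}X(L/Q_1^j)+O(Q^{-1}\ln^CL).\tag{19}$$

Because $C_k=O(g)$ for $k\ge1$, this expresses each coefficient of $X(L)$ through coefficients of lower order. Let $X_Q(g)$ be the unique formal solution of $\sum_kC_kX^{p^k}=1$. Induction on the order, enlarging $p'$ at each of the finitely many steps, gives

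$$X(L)=X_Q(g)+O(Q^{-1}\ln^CL).$$

Substituting into (18), we find

$$\frac{\mathcal P_{w,y}(L)}{S(L)}=U_Q^{w,y}(g)+O(Q^{-1}\ln^CL),\qquad U_Q^{w,y}=\sum_kC_k^{w,y}X_Q^{p^k}.\tag{20}$$

The left side of (20) does not involve $Q$. Use (20) for $Q$ and for any $Q'\in[Q,Q^2]$, both at $L=Q^{2p'}$. This gives $U_Q-U_{Q'}=O(Q^{-1/2})$ as series in $\lambda$. The same holds as series in $g$, because the substitution $g=\rho^{(1)}\lambda+\dots$ is invertible.

Hence $U_Q^{w,y}$ converges to a limit $U^{w,y}$ at the rate $Q^{-1/2}$. The limit is independent of the ensemble, since every $U_Q^{w,y}$ is. Its coefficients are bounded uniformly in the cutoff, and its constant term is $1$. Taking $Q=L^{1/p'}$ in (20) gives

$$\frac{\mathcal P_{w,y}(L)}{S(L)}=U^{w,y}(g)+O(L^{-\theta}),\qquad \theta>0.\tag{21}$$

This also shows that the limits obtained for different $n_0$ are consistent.

### 6.3. Exponentiation

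For family 2, equation (21) reads

$$S(\sigma L)/S(L)=U(\sigma)+O(L^{-\theta}).$$

It follows that $U(\sigma\sigma')=U(\sigma)U(\sigma')$ whenever $\sigma\sigma'\ge\frac12$. Each coefficient of $\ln U$ is thus a bounded additive function of $\ln\sigma$, and is therefore linear. This defines the universal series $\tau_q$ by

$$U(\sigma)=\sigma^{-\tau_q(g)}.$$

The series $\ln(S(L)/\lambda)+\tau_q(g)\ln L$ now varies by $O(L^{-\theta})$ on $[L/2,L]$. Summing over dyadic intervals shows that it converges at this rate. Write its limit as $\ln(Z_q(\lambda)/\lambda)$.

Combining this with (21) for family 1 gives (7), with $\Phi_q=U^{w,y}$. Powers of $\ln L$ in the remainder are absorbed by decreasing $\theta$. Theorem 1 is proved. ∎

## 7. Scaling exponents in dimensional regularization

We now prove Theorem 2. By (15), Lemmas 2 and 5 apply to the connected parts of the flat ensemble with scales $\ell_e=r_e^{1-\epsilon}$, however small the gaps are. The constants are uniform in $\epsilon\le\frac12$. Hence

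$$|I_q^\epsilon(r)|\le C\prod_er_e^{\epsilon-1}.$$

The integrals in (8) converge, and for $L\le1$ they are $O(\epsilon^{-n})$. Homogeneity gives

$$\ln\big(\mathcal P_w^\epsilon(L)/g\big)=\sum_{k\ge1}\gamma_k(\epsilon)\,g^kL^{k\epsilon}.\tag{22}$$

We must show that $-k\epsilon\,\gamma_k(\epsilon)\to\tau_{q,k}$.

Define $\mathcal P_w^\epsilon$ and $S^\epsilon$ by (8) for all cutoffs of Section 6 with $y=0$. Repeat Section 6.1 for $Q^{-p'}\le L\le1$, with integrals in place of sums. Lemma 5 is now used at the reference scale $L^{1-\epsilon}$, with $K=Q_{k+1}^{1/2}$. The unobserved clusters give exactly $g$, by Lemma 4(b). For sufficiently large $p$ we obtain (18) with error $O(Q^{-1}\epsilon^{-C})$ and with coefficients

$$C_k^\epsilon(L)=\sum_m(gL^\epsilon)^{m-1}\int_{\Omega_{k,m}}w(s)\,I_q^\epsilon(s)\,ds.$$

Choose $Q$ to be a fixed power of $1/\epsilon$, large enough that the error is $O(\epsilon)$ even after division by $S^\epsilon(L)$.

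On $\Omega_{k,m}$, the logarithms of the variances differ from their values at $\epsilon=0$ by $O(\epsilon\ln Q)$. The derivative bound in Lemma 2 gives

$$|I_q^\epsilon(s)-J(s;0)|\le C\,\epsilon\ln Q\prod_es_e^{-1}.$$

Also $L^\epsilon=1+O(\epsilon\ln Q)$. Consequently $C_k^\epsilon(L)=C_k+O(\epsilon\ln^CQ)$.

The induction based on (19) involves only coefficients bounded by powers of $\ln Q$. It therefore gives

$$\frac{\mathcal P_w^\epsilon(L)}{S^\epsilon(L)}=U_Q^{w,0}(g)+O(\epsilon\ln^CQ)\ \longrightarrow\ U^{w,0}(g),\qquad \tfrac12\le L\le1.$$

In particular $S^\epsilon(\frac12)/S^\epsilon(1)\to2^{\tau_q(g)}$, and so

$$\mathcal P_w^\epsilon(\tfrac12)/\mathcal P_w^\epsilon(1)\to2^{\tau_q(g)}.$$

By (22), this says that $\gamma_k(\epsilon)(2^{-k\epsilon}-1)\to\tau_{q,k}\ln2$, which is the required limit. ∎

## 8. Fractal dimension $d_2$: the third order in $b$

We first compute $\tau_{2,1}$. For two sites with energy difference $\Delta$, each of the two eigenvectors has

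$$\sum_x|\psi(x)|^4-1=-\frac{2|T_{12}|^2}{\Delta^2+4|T_{12}|^2}.$$

The integral over $\Delta$ is $-\pi|T_{12}|$. By Lemma 4(b), the flat two-site term is therefore $I_2=-2\pi\langle|T_{12}|\rangle$. In the unitary class it equals $-\pi^{3/2}\sqrt{v(r)}$. Summing over $r$ gives $\tau_{2,1}=\pi^{3/2}$.

Now return to the original units and take the ensemble of the Corollary, for which $\rho^{(1)}=1/\sqrt\pi$. The eigenvalues of two sites are $s\pm(s'^2+|T_{12}|^2)^{1/2}$, where $s$ and $s'$ are independent Gaussians of variance $1/4$. Their density at $E=0$ is

$$2\sqrt{2/\pi}\,\big\langle e^{-2s'^2-2|T_{12}|^2}\big\rangle=\frac2{\sqrt\pi}\,\frac1{1+b^2u(r)}.$$

Hence

$$\rho^{(2)}=-\frac2{\sqrt\pi}\sum_{r\ge1}\frac{b^2u(r)}{1+b^2u(r)}.$$

Lemma 3(b), applied in the original units, gives $\rho^{(n)}=O(b^{2n-2})$. Thus, coefficient by coefficient,

$$g=\frac b{\sqrt{2\pi}}\Big(\lambda-2\lambda^2b^2\sum_{r\ge1}u(r)+O(b^4)\Big).$$

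Substitution into $\tau_2(g)$ proves the Corollary. ∎

Finally we compare with [8, 9], where each virial term is kept at leading order in $b$. As $b\to0$, the diagonal distribution becomes wide in units of $a$. By (A.2), after subtraction of the mass at infinity it reduces to a combination of $\alpha$ and $\beta$, and $\beta$ drops out by Lemma 4(a). The quantity evaluated in those papers is therefore (8).

Theorem 2 then identifies $\tau_{2,2}/2\pi$ in (9) with their second-order coefficient, reported as $0.083\pi^2$. We have not repeated its numerical evaluation.

## 9. Conclusion

The critical ensemble (3) is renormalizable in every order of the virial expansion. For integer moments and for the time-averaged return probability, the short-range structure enters only through the factor $Z_q$ and the coupling $g=a\rho(E)$. Seen from far away, a tight cluster of sites acts as a single level whose weight is its density of states. It also shifts the energies of the other sites, and this shift has no effect.

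This answers the question of [8] in two parts. As series in $g$, the exponents are universal to all orders, and they satisfy Chalker's relation. As a series in $b$, the unitary $d_2$ at the band centre ceases to be universal at third order, through the explicit term in (9).

Our constants grow with the order, and we have not controlled this growth. It remains open whether the series $\tau_q(g)$ converges, and whether its sum is the exponent of the undiluted ensemble at fixed $b$.

## Appendix. Proof of Lemma 1

We may assume $F(\infty)=0$. By continuity it suffices to prove the estimates at finite $h$.

**The uniform norm.** Let $\xi_j,\psi_j$ be the eigenvalues and eigenvectors of $h+W$. With the eigenvectors fixed, $F$ is a smooth function of the eigenvalues on $(\mathcal X_1)^n$. The distance from $\xi$ to $\infty$ in $\mathcal X_1$ is of order $1/(1+|\xi|)$. Moving the eigenvalues in from infinity one at a time, and bounding the mixed second differences, gives

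$$\Big|F(K(h+W))-\sum_jF_{\psi_j}(K\xi_j)\Big|\le\frac{C\|F\|_2}{(1+K\xi_{(1)})(1+K\xi_{(2)})}.\tag{A.1}$$

Here $\xi_{(1)}\le\xi_{(2)}$ are the two smallest of the $|\xi_j|$. For $n=1$ the left side is zero.

We use the Wegner and Minami estimates in the following form [15, 16]. Add independent diagonal entries with bounded densities to any fixed self-adjoint matrix. Then an interval $I$ contains at least one eigenvalue with probability at most $C|I|$, and at least two with probability at most $C|I|^2$. The constant depends only on $n$ and the bound on the densities. Hence

$$\operatorname{Prob}(\xi_{(1)}\le s,\ \xi_{(2)}\le t)\le C\min(s,t^2)\le Cs^{3/5}t^{4/5}.$$

The average of the right side of (A.1) is therefore at most

$$C\|F\|_2\int_0^\infty\!\!\int_0^\infty\frac{K^2s^{3/5}t^{4/5}\,ds\,dt}{(1+Ks)^2(1+Kt)^2}=C'\|F\|_2\,K^{-7/5}.$$

For the one-level terms, write $W=W^0+s\mathbf 1$ with $W^0$ traceless. The variable $s$ is independent of $W^0$ and has a Gaussian density $\varphi$. It shifts the eigenvalues $\xi_j^0$ of $h+W^0$ and leaves the eigenvectors fixed.

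A smooth function $\phi$ on $\mathcal X_1$ with $\phi(\infty)=0$ can be written as

$$\phi(\xi)=\beta(\phi)\frac\xi{1+\xi^2}+\phi_1(\xi),\qquad |\phi_1(\xi)|\le\frac{C\|\phi\|_2}{1+\xi^2},\qquad \int\phi_1=\alpha(\phi).$$

Integrating the two parts against $\varphi$ gives, uniformly in $\xi^0$,

$$K\int\varphi(\xi-\xi^0)\,\phi(K\xi)\,d\xi=\alpha(\phi)\,\varphi(\xi^0)+\beta(\phi)\,\mathrm{p.v.}\!\int\frac{\varphi(\xi-\xi^0)}\xi\,d\xi+O(K^{-1/2}\|\phi\|_2).\tag{A.2}$$

Take $\phi=F_{\psi_j}$ and $\xi^0=\xi_j^0$. Define $\Lambda F(h)$ by summing the two main terms over $j$ and averaging over $W^0$. It depends only on the one-level data of $F$, and

$$\|\mathcal D_KF-K^{-1}\Lambda F\|_0\le CK^{-7/5}\|F\|_2.\tag{A.3}$$

For $F=f_q$ we have $\Lambda f_q=\langle\sum_j\delta(\xi_j)\sum_x|\psi_j(x)|^{2q}\rangle$, which also proves (5).

**Derivatives.** Consider the vector fields

$$\dot h=\Theta_0+\Theta_1h+h\Theta_1^*+h\Theta_2h,$$

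with $\Theta_0$ and $\Theta_2$ self-adjoint. They are smooth on $\mathcal X_n$, since $\dot R=-R\dot hR$ and $hR=Rh=1+iR$. They generate the transitive action of $U(n,n)$, or of $Sp(2n,\mathbb R)$, by fractional linear transformations. So they span every tangent space and can be used to define the norms $\|\cdot\|_k$.

In the variable $h'=K(h+W)$, such a field reads

$$\dot h'=K\Theta_0'+\Theta_1'h'+h'\Theta_1'^*+K^{-1}h'\Theta_2h',$$

where

$$\Theta_0'=\Theta_0-\Theta_1W-W\Theta_1^*+W\Theta_2W,\qquad \Theta_1'=\Theta_1-W\Theta_2.$$

The only term that grows with $K$ is the first. It equals the derivative with respect to $W$ in the direction $\Theta_0'$. Gaussian integration by parts turns it into multiplication by a polynomial in $W$ that does not depend on $K$.

By induction, any $k$ of these fields applied to $\mathcal D_KF$ give a finite sum of terms $\langle\pi(W)\,(\mathcal VF)(K(h+W))\rangle$. Here $\mathcal V$ is a product of at most $k$ fields from a fixed basis, and the polynomial $\pi$ has coefficients bounded uniformly in $K\ge1$. Therefore

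$$\|\mathcal D_KF\|_k\le C\|F\|_k.\tag{A.4}$$

**Interpolation.** Put $G_K=2\mathcal D_{2K}F-\mathcal D_KF$. It is $O(K^{-7/5})$ in the uniform norm by (A.3), and $O(1)$ in every $C^k$ by (A.4). The standard inequality $\|G\|_k\le C\|G\|_0^{9/10}\|G\|_{10k}^{1/10}$ gives

$$\|2K\mathcal D_{2K}F-K\mathcal D_KF\|_k=K\|G_K\|_k\le CK^{-1/4}\|F\|_{10k+2}.$$

Summing over $K,2K,4K,\dots$ gives $\|K\mathcal D_KF-\Lambda F\|_k\le CK^{-1/4}\|F\|_{10k+2}$. The case $K=1$, together with (A.4), bounds $\|\Lambda F\|_k$. ∎
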